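\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\M}{\mathrm{M}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Mb}{\overline{\mathrm{M}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathcal{S}^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Sharp Bounds on Contribution Functions and Moments in Center-outward Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate stochastic dominance of \citet{ma} compares laws on $\R^d$ through a contribution function $\M(p)$. We study it in the form in which it is estimated: the average, over directions, of the Euclidean norm of the center-outward quantiles of order $p$. This function has been treated as increasing. We show that it can decrease in every dimension $d\ge2$, and we determine by how much. For $p<q$ and $D=(d-1)(q-p)/(q+p)$, the supremum of $\M(p)/\M(q)$ over all laws is $(1+o(1))\sqrt{D/\log D}$ as $D\to\infty$. Symmetric laws with smooth positive densities on a ball give the same asymptotics, with or without entropic regularization. If the center-outward median contains the origin, then $p^{(d+1)^2/(4d)}\M(p)$ is nondecreasing, and the exponent has the optimal order in $d$. We also find exactly which moments first-order dominance transfers. In particular, domination by a bounded law forces a finite variance if and only if $d\le3$.
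\end{abstract}

\noindent{\it Keywords:} Stochastic dominance, Center-outward quantile, Convex function, Sharp inequality

\section{Introduction}

\subsection{Background and Motivation}

Let $Q$ be the center-outward quantile function of a random vector $X$ in $\R^d$, and let $\sigma$ be the uniform probability on the unit sphere. \citet{ma} order distributions by means of
\begin{equation}\label{eq:M}
\M(p)=\int|Q(p\theta)|\,d\sigma(\theta),\qquad \MM(p)=\int_0^p\M(r)\,dr .
\end{equation}
(Remark~\ref{rem:def} explains which of their two formulas for $\M$ this is.) First-order dominance compares $\M$ pointwise, and second-order dominance compares $\MM$. If $X$ is spherically symmetric, $\M$ is the quantile function of $|X|$, and the two orders are the classical ones applied to the distance from the origin.

How much of this survives without spherical symmetry? \citet{ma} touch the question twice. The proofs of their Propositions~2 and~6 invoke monotonicity of $\M$ and of its entropic version. Their Example~2.1 reports a planar pair in which the dominated vector has a slightly larger variance. Quantile regions are nested, so monotonicity looks plausible. It fails, however, even for symmetric laws.

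\begin{example}[Contours that move inward on average]
In the plane, the gradient of the convex function $\max\{|u_1|,\ |u_2|/2-1/8\}$ is the quantile function of a symmetric law on the four points $\pm e_1$ and $\pm e_2/2$. Here
\[
\M(p)=1-\tfrac12\,\sigma\{\theta:\ |\theta_2|/2-|\theta_1|>1/(8p)\},
\]
which equals $1$ on $(0,1/4]$ and decreases strictly on $[1/4,1)$.
\end{example}

We therefore ask for the best true statements: how far $\M$ can fall, and how much heavier the tail of a dominated law can be.

\subsection{Existing Results}

Three lines of work are related. (i) \textbf{Geometry of quantile regions.} Transport-based quantiles were introduced by \citet{chern} and \citet{hallin}. Under density bounds the contours are continuous and nested \citep{figalli}. These properties are topological and do not compare average distances. (ii) \textbf{Concentration curves and orders.} The closest precursor of \eqref{eq:M} is \citet{hm}, in whose terminology $\MM$ is the Kakwani function of $|X|$ with respect to $X$. They note that such curves can have many shapes. Other orders based on transport quantiles are studied by \citet{fan} and \citet{laag}. (iii) \textbf{Sampling theory.} Recent limit theorems for empirical potentials and transport functionals \citep{gms,kono} concern estimation, rather than the constraints that the population curves obey.

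We know of no earlier bound on $\M(p)/\M(q)$, and of no earlier bound on moments of order above one under this dominance.

\subsection{Our Contributions}

Our main result, Proposition~\ref{prop:main}, is that
\[
\sup\frac{\M(p)}{\M(q)}=(1+o(1))\sqrt{\frac{D}{\log D}}\qquad\text{as}\quad D=(d-1)\frac{q-p}{q+p}\to\infty ,
\]
uniformly in $d$ and $p<q$. The upper bound needs no assumption on the law. The lower bound uses symmetric laws with smooth positive densities on a ball. For laws whose median contains the origin we also find the order of the largest relative decrease for every $D$, and a weighted monotonicity formula (Proposition~\ref{prop:mono}).

Two consequences follow (Proposition~\ref{prop:cons}). In first-order dominance, every law lies between two dilates of one spherical law, and the best ratio of the dilations is asymptotic to $\sqrt{d/\log d}$. Also, a central region of probability $p$ can carry almost all of $\E|X|$ exactly when $p\gg\sqrt{\log d/d}$. Entropic regularization at a fixed level does not improve the worst-case decrease (Proposition~\ref{prop:ent}).

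Finally, if the dominating law has a finite moment of order $s>1$, the dominated law has all moments of order below $(d+1)/(d-1+2/s)$. This exponent is sharp, and we settle the endpoint (Proposition~\ref{prop:mom}).

Some of the tools are borrowed. The upper bound uses a spherical variant of the observation of \citet{minty} that adding a monotone map to the identity expands distances. Pairing an outward displacement with an example made of random half-spaces follows the approach of \citet{nazarov} to Gaussian perimeter. The moment inequality is an analogue, for gradients of convex functions, of the inequalities of \citet{carleman} and \citet{hl} for integral means of analytic functions.

Section~2 gives the bounds on contribution functions, Section~3 treats their entropic versions, and Section~4 treats moments. Appendix~A lists the standard facts used, and Appendix~B contains the proofs.

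\section{Contribution Functions in $\R^d$ ($d\ge2$)}

\subsection{Preliminary: center-outward quantile function}

Let $\mathbb B$ be the open unit ball and $\Sp$ the unit sphere. Let $\mathrm U_d$ be the law of $R\Theta$, where $R$ is uniform on $(0,1)$ and $\Theta\sim\sigma$ is independent of $R$. Every law $\mathrm P$ on $\R^d$ has a convex \emph{potential} $\psi:\mathbb B\to\R$, unique up to a constant, whose gradient pushes $\mathrm U_d$ to $\mathrm P$. We let $Q(u)$ be the subgradient of least norm of $\psi$ at $u$. Thus $Q=\nabla\psi$ wherever $\psi$ is differentiable, and \eqref{eq:M} is finite for each $p\in(0,1)$. Note that $\MM(1)=\E|X|$ for $X\sim \mathrm P$. We write $X\succeq^1Y$ if $\M_X\ge\M_Y$ on $(0,1)$.

\begin{definition}
A law is \emph{centered} if its median $\partial\psi(0)$ contains the origin. It is \emph{regular} if it is invariant under $x\mapsto-x$, its support is a closed ball, and it has a positive $C^\infty$ density on that closed ball.
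\end{definition}

Symmetric laws have even potentials, so regular laws are centered. No uniform bound on the densities is imposed.

\begin{remark}\label{rem:def}
Definition~2 of \citet{ma} weights a contour by the density times surface measure. Their Section~2.3 rewrites this as the spherical mean \eqref{eq:M}. The two expressions need not agree, because the area formula involves the tangential Jacobian and not the full one. All our first-order statements concern \eqref{eq:M}. It is the quantity that their estimator averages, and its integral is their second-order contribution function. As they do, we take the Euclidean norm as the weight function.
\end{remark}

\subsection{The largest possible decrease}

For $0<p<q<1$, put
\[
\delta=\frac{q-p}{q+p},\qquad D=(d-1)\delta .
\]
Let $K=K_d(p,q)$ be the least constant such that $\M(p)\le K\,\M(q)$ for every law on $\R^d$. Define $K^{\rm cen}$ and $K^{\rm reg}$ in the same way for centered and for regular laws, so that $K^{\rm reg}\le K^{\rm cen}\le K$.

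\begin{proposition}\label{prop:main}
There are absolute constants $c,C,D_0>0$ such that the following hold for all $d\ge2$ and $0<p<q<1$.
\begin{itemize}
\item[(i)] If $D\le D_0$, then $K\le C$. If $D\ge D_0$, then both $K$ and $K^{\rm reg}$ equal
\[
\sqrt{\frac D{\log D}}\left(1+O\Big(\frac{\log\log D}{\log D}\Big)\right),
\]
with an absolute implied constant.
\item[(ii)] For every value of $D$,
\[
\frac{cD}{\sqrt{1+D\log(1+D)}}\le K^{\rm reg}-1\le K^{\rm cen}-1\le\frac{CD}{\sqrt{1+D\log(1+D)}} .
\]
\end{itemize}
\end{proposition}

The lower bounds come from smoothing laws with potential
\begin{equation}\label{eq:ex}
\psi(u)=\max\Big\{\max_{i\le n}|\ip{v_i}{u}|,\ k\Big(|u|-\frac{pq}{p+q}\Big)\Big\},
\end{equation}
where the $v_i$ are unit vectors and $0<k<1$. Such a law has mass only at distances $1$ and $k$. In high dimension a unit gradient can be almost tangent to the sphere. The first term of \eqref{eq:ex} then grows slowly along most rays, and the second overtakes it even when $k$ is small. Thus the distant points receive the central ranks.

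For centered laws, a weight restores monotonicity.

\begin{proposition}\label{prop:mono}
Let $\gamma_d=(d+1)^2/(4d)$. For every centered law, $p\mapsto p^{\gamma_d}\M(p)$ is nondecreasing on $(0,1)$. No exponent below $(d-1)/128$ has this property for all regular laws.
\end{proposition}

\subsection{Consequences for first- and second-order dominance}

Let $\kappa_d=\sup_{p<q}K_d(p,q)$. This number measures how far first-order dominance is from a univariate order on distances.

\begin{proposition}\label{prop:cons}
The constant $\kappa_d$ is finite, and $\kappa_d\sim\sqrt{d/\log d}$ as $d\to\infty$. Moreover:
\begin{itemize}
\item[(i)] For every $X$ in $\R^d$ there is a spherically symmetric $S$ with $S\succeq^1X\succeq^1S/\kappa_d$. No smaller constant works for all $X$.
\item[(ii)] As $d\to\infty$, uniformly in $p\in(0,1)$,
\[
\sup_{0<\E|X|<\infty}\frac{\MM_X(p)}{\E|X|}=(1+o(1))\,\frac{p}{p+\sqrt{\log d/d}} .
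\]
The same holds for the supremum over regular laws.
\end{itemize}
\end{proposition}

For spherical laws the ratio in (ii) is the Lorenz curve of $|X|$, so it never exceeds $p$.

\section{Entropic Contribution Functions}

Let $\mathrm P$ have compact support and let $\varepsilon>0$. Let $\pi_\varepsilon$ be the coupling of $\mathrm U_d$ and $\mathrm P$ that minimizes
\[
\int\tfrac12|u-x|^2\,d\pi+\varepsilon D_{\rm KL}(\pi\,\|\,\mathrm U_d\otimes\mathrm P).
\]
The entropic quantile function is $Q^\varepsilon(u)=\E_{\pi_\varepsilon}[X\mid U=u]$, taken in its continuous version. The tests of \citet{ma} use empirical versions of $\M^\varepsilon(p)=\int|Q^\varepsilon(p\theta)|\,d\sigma(\theta)$.

\begin{proposition}\label{prop:ent}
Fix $\varepsilon>0$. Propositions~\ref{prop:main} and~\ref{prop:mono} hold for $\M^\varepsilon$ in place of $\M$, if all laws are required to have compact support and ``centered'' is replaced by ``symmetric''.
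\end{proposition}

\begin{remark}
These results invalidate the appeal to monotonicity in the proofs of Propositions~2 and~6 of \citet{ma}. They do not by themselves refute the convergence asserted there. For symmetric laws, that step can be repaired on compact subintervals of $(0,1)$. The functions $p^{\gamma_d}\M^\varepsilon(p)$ are monotone, so their pointwise convergence to a continuous limit is locally uniform.
\end{remark}

\section{Moments under First-order Dominance}

Write $\|X\|_s=(\E|X|^s)^{1/s}$, with the usual meaning for $s=\infty$. Integrating in $p$ shows that $X\succeq^1Y$ implies $\|Y\|_1\le\|X\|_1$. For spherical laws the same holds for every $s$. In general, integrability is lost.

\begin{proposition}\label{prop:mom}
Let $d\ge2$, $1<s\le\infty$ and
\[
s^*=\frac{d+1}{d-1+2/s}.
\]
Call $t\in[1,\infty)$ \emph{admissible} if $t<s^*$, or if $t=s^*$ and $s=\infty$.
\begin{itemize}
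\item[(i)] If $t$ is admissible and $X\succeq^1Y$, then $\|Y\|_t\le C(d,s,t)\|X\|_s$.
\item[(ii)] There are absolutely continuous symmetric vectors $X\succeq^1Y$, with $X$ spherical and $\|X\|_s<\infty$, such that $\|Y\|_t=\infty$ for every $t\ge1$ that is not admissible.
\end{itemize}
\end{proposition}

\begin{remark}
This gives the full extent of the phenomenon in Example~2.1 of \citet{ma}. The conditions $X\succeq^1Y$ and $\|X\|_s<\infty$ force $Y$ to have finite variance in exactly two cases: $d=2$ with $s>4$, and $d=3$ with $s=\infty$. For $d\ge4$, a bounded law can dominate a law with infinite variance. We do not claim that the examples in (ii) have convex support.
\end{remark}

\section{Conclusion}

The contribution function \eqref{eq:M} is within a factor $\kappa_d\sim\sqrt{d/\log d}$ of a univariate quantile function, and first-order dominance transfers moments up to the exponent $s^*$. Neither statement can be improved without restricting the laws. We have not determined $\kappa_d$ exactly in any fixed dimension, nor what happens under shape constraints such as log-concavity.

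\appendix
\section{Preliminaries}

We use the following standard facts.
\begin{itemize}
\item[(F1)] For every law $\mathrm P$ there is an a.e.\ unique gradient of a convex function that pushes $\mathrm U_d$ to $\mathrm P$ \citep{mccann}. Hence each convex function on $\mathbb B$ is the potential of a law, and the potential inherits the orthogonal symmetries of the law. Spherical laws correspond to potentials $\int_0^{|u|}m(r)\,dr$ with $m\ge0$ nondecreasing and left-continuous. For them $|Q(p\theta)|=\M(p)=m(p)$.
\item[(F2)] On $\mathbb B$, the map $\partial\psi$ is cyclically monotone and locally bounded, and has a closed graph. If finite convex functions $\psi_n$ converge pointwise to $\psi$ on $\mathbb B$, and $\psi$ is differentiable at $u$, then all subgradients of $\psi_n$ at $u$ converge to $\nabla\psi(u)$ \citep[Section~24]{rock}. The closed graph makes $|Q|$ lower semicontinuous. By Fatou's lemma, so is $\M$.
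\item[(F3)] For $t>0$, the Moreau envelope $\psi_t(u)=\inf_{v\in\mathbb B}\{\psi(v)+|u-v|^2/(2t)\}$ is convex and has a Lipschitz gradient. At each point of $\mathbb B$ we have $|\nabla\psi_t|\le|Q|$, and $\nabla\psi_t\to Q$ as $t\to0$ \citep[Propositions~2.6 and~2.11]{brezis}. In particular, $Q$ is Borel.
\item[(F4)] For compactly supported $\mathrm P$ we have $Q^\varepsilon=\nabla\psi^\varepsilon$, where
\[
\psi^\varepsilon(u)=\varepsilon\log\int e^{(\ip ux-\phi^\varepsilon(x))/\varepsilon}\,d\mathrm P(x)
\]
for a suitable function $\phi^\varepsilon$ \citep[see][Appendix~A.2]{ma}. The function $\psi^\varepsilon$ is convex. For marginals with finite entropy and second moments, such as $\mathrm U_d$ and a regular law, $\pi_\varepsilon$ converges weakly to the optimal plan as $\varepsilon\to0$ \citep{carlier}.
\end{itemize}

\section{Proofs}

We start with three lemmas. The first two give the upper bound, and the third gives the examples.

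\begin{lemma}\label{lem:exp}
Let $A,B\subset\Sp$ be Borel sets, $p\in(0,1)$ and $\tau,\beta_0>0$. Suppose that for each $\theta\in A$ there is $\beta(\theta)\ge\beta_0$ with $T(\theta):=\beta(\theta)\theta+\tau Q(p\theta)\in B$. Then $\sigma(A)\le\beta_0^{-(d-1)}\sigma(B)$.
\end{lemma}

\begin{proof}
Let $\theta_1,\theta_2\in A$ and $\beta_i=\beta(\theta_i)$. Since $Q$ is monotone and $|\theta_i|=1$,
\[
\ip{T(\theta_1)-T(\theta_2)}{\theta_1-\theta_2}\ge\ip{\beta_1\theta_1-\beta_2\theta_2}{\theta_1-\theta_2}=\frac{\beta_1+\beta_2}2|\theta_1-\theta_2|^2 .
\]
So $T$ is injective, and its inverse is $\beta_0^{-1}$-Lipschitz on $T(A)\subset B$. The claim follows because $\sigma$ is a multiple of $(d-1)$-dimensional Hausdorff measure.
\end{proof}

\begin{lemma}\label{lem:up}
If $0<\eta\le1/10$ and $0<k\le\eta^2/10$, then
\begin{equation}\label{eq:up}
K_d(p,q)\le\frac{1+\eta}{k}+\frac{27}{\eta^{3}}\,\Lambda,\qquad \Lambda=\exp\Big(\frac{(1+8\eta)Dk^2}{2}\Big).
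\end{equation}
\end{lemma}

\begin{proof}
The idea is as follows. If $Q$ is large at $p\theta$ and small at $q\theta$, then it is large again at a point $q\theta'$, and Lemma~\ref{lem:exp} shows that such points cannot be too rare.

Put $\lambda=p/q$ and $\mu=(1-\lambda)k$. For $\theta\in\Sp$ write $x=Q(p\theta)$ and $y=Q(q\theta)$. Let
\[
G=\{\theta:\ |y|+\eta|Q(-q\theta)|<k|x|\}.
\]
By the definition of $G$,
\begin{equation}\label{eq:off}
\int_{G^c}|x|\,d\sigma\le\frac{1+\eta}{k}\,\M(q).
\end{equation}
Monotonicity along the line through $\theta$ gives $-|Q(-q\theta)|\le\ip x\theta\le|y|$. On $G$ we may therefore write
\[
\alpha:=\ip x\theta/|x|=ka,\qquad -1/\eta\le a\le1 .
\]

\emph{Step 1: the displacement.} Let $\tau_j=(1+\eta)^{-j}$ for $j\in\mathbb Z$. Partition $G$ into the Borel sets $G_j$ on which $w:=\tau_j|x|$ satisfies
\begin{equation}\label{eq:w}
\mu(1+\eta-a)\le w<(1+\eta)\mu(1+\eta-a).
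\end{equation}
Then $w\le6\mu/\eta\le 6k/\eta<1$. For $\theta\in G_j$, let $\beta$ be the positive root of $\beta^2+2\beta w\alpha+w^2=1$, so that
\[
\theta'=\beta\theta+\tau_jx\in\Sp .
\]
The triangle inequality gives $|1-\beta|\le w$, and hence $|\theta'-\theta|\le2w$. Also $|1-\beta|=|1-\beta^2|/(1+\beta)\le w(w+2|\alpha|)$. Since $|\alpha|\le k/\eta$,
\begin{equation}\label{eq:err}
|(1-\beta)\alpha|\le\frac{6\mu}{\eta}\cdot\frac{8k}{\eta}\cdot\frac k\eta\le\frac{\eta\mu}2 .
\end{equation}

\emph{Step 2: a lower bound on $\beta$.} Put $\xi=w/\mu$. By \eqref{eq:w}, $a\le1+\eta-\xi/(1+\eta)$. With \eqref{eq:err} and $\mu\le k$, this gives
\begin{align*}
1-\beta^2=w(w+2\beta\alpha)&\le\mu k\,\xi\,\big[(1-\lambda)\xi+2a+\eta\big]\\
&\le\mu k\Big[(2+3\eta)\xi-\Big(\lambda+\frac{1-\eta}{1+\eta}\Big)\xi^2\Big].
\end{align*}
The factor in front of $\xi^2$ is at least $(1+\lambda)(1-\eta)/(1+\eta)$, and $\mu k/(1+\lambda)=\delta k^2$. Maximizing over $\xi$ yields
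\[
1-\beta^2\le\delta k^2\Big(1+\frac{3\eta}2\Big)^2\,\frac{1+\eta}{1-\eta}\le(1+7\eta)\delta k^2 .
\]
Thus $\beta\ge\beta_0:=(1-(1+7\eta)\delta k^2)^{1/2}$. From $-\log(1-t)\le t/(1-t)$ and $k\le\eta^2/10$ we get $\beta_0^{-(d-1)}\le\Lambda$.

\emph{Step 3: $Q$ is large at $q\theta'$.} Let $z=Q(q\theta')$. Cyclic monotonicity at the three points $p\theta$, $q\theta'$, $q\theta$ reads, after division by $q$,
\[
\ip{x}{\theta'-\lambda\theta}+\ip z{\theta-\theta'}-(1-\lambda)\ip y\theta\le0 .
\]
Using $|y|\le k|x|$, then \eqref{eq:w} and \eqref{eq:err}, we obtain
\begin{align*}
\ip z{\theta'-\theta}&\ge|x|\,\big[w+(\beta-\lambda)\alpha-\mu\big]\\
&=|x|\,\big[w-\mu(1-a)-(1-\beta)\alpha\big]\ge\eta\mu|x|/2 .
\end{align*}
Since $|\theta'-\theta|\le2\tau_j|x|$, it follows that $|z|\ge t_j:=\eta\mu/(4\tau_j)$.

\emph{Step 4: summation.} Lemma~\ref{lem:exp} gives $\sigma(G_j)\le\Lambda\,\sigma\{|Q(q\,\cdot)|\ge t_j\}$. On $G_j$ we have $|x|=w/\tau_j\le24t_j/\eta^2$. The $t_j$ form a geometric sequence, so $\sum_{j:\,t_j\le t}t_j\le(1+\eta)t/\eta$ for $t\ge0$. Hence
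\[
\int_G|x|\,d\sigma\le\frac{24\Lambda}{\eta^2}\sum_jt_j\,\sigma\{|Q(q\,\cdot)|\ge t_j\}\le\frac{27\Lambda}{\eta^3}\,\M(q).
\]
Adding \eqref{eq:off} proves the lemma.
\end{proof}

For $0\le a<1$, let $\chi(a)=\sigma\{|\ip\theta{e_1}|\ge a\}$. Writing a spherical cap as a graph over its base, of radius $b=\sqrt{1-a^2}$, gives
\[
\chi(a)=c_d\,b^{d-1}\int_{\{v\in\R^{d-1}:\,|v|<1\}}(1-b^2|v|^2)^{-1/2}\,dv .
\]
The integral increases with $b$. Therefore, for $0\le a\le a'<1$,
\begin{equation}\label{eq:cap}
\frac{\chi(a')}{\chi(a)}\le\Big(\frac{1-a'^2}{1-a^2}\Big)^{(d-1)/2}\le e^{-(d-1)(a'^2-a^2)/2}.
\end{equation}

\begin{lemma}\label{lem:low}
For all $d\ge2$ and $p<q$,
\begin{equation}\label{eq:small}
K^{\rm reg}\ge1+\tfrac18(1-e^{-D/8}).
\end{equation}
For large $D$ and $\ell=\log D$, we have $K^{\rm reg}\ge\sqrt{D/\ell}\,(1-O(\log\ell/\ell))$, with absolute constants.
\end{lemma}

\begin{proof}
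\emph{Step 1: smoothing.} Let $\psi$ be as in \eqref{eq:ex}. It is the potential of a symmetric law $\mathrm P$ on the closed unit ball. On a sphere $r\Sp$, ties between distinct pieces of $\psi$ occur only on finitely many hyperplane sections. These are $\sigma$-null because $d\ge2$. So $\psi$ is differentiable a.e.\ on every such sphere.

Convolve $\mathrm P$ with $\mathcal N(0,I/j)$ and condition on the closed ball of radius $2$. This gives regular laws $\mathrm P_j\to\mathrm P$. Their potentials $\psi_j$, normalized by $\psi_j(0)=0$, are $2$-Lipschitz. By (F2), the gradient of any uniform limit point pushes $\mathrm U_d$ to $\mathrm P$. By (F1) and the Arzel\`a--Ascoli theorem, $\psi_j\to\psi$ uniformly. Now (F2) and bounded convergence give $\M_j(r)\to\M(r)$ for every $r\in(0,1)$. Hence $\M(p)\le K^{\rm reg}\M(q)$ for every potential of the form \eqref{eq:ex}.

\emph{Step 2: random directions.} Put $\alpha=kp/(p+q)$, $\alpha'=kq/(p+q)$ and $N(\theta)=\max_i|\ip{v_i}\theta|$. Then
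\[
\psi(p\theta)=p\max\{N(\theta),\alpha\},\qquad\psi(q\theta)=q\max\{N(\theta),\alpha'\}.
\]
So $\M(p)=k+(1-k)\sigma\{N\ge\alpha\}$, and $\M(q)$ is the same expression with $\alpha'$. Take the $v_i$ independent with law $\sigma$, and take expectations in the conclusion of Step~1. With $\chi=\chi(\alpha)$ and $\chi'=\chi(\alpha')$, we get
\begin{equation}\label{eq:ratio}
K^{\rm reg}\ge\frac{k+(1-k)\,[1-(1-\chi)^n]}{k+(1-k)\,[1-(1-\chi')^n]}.
\end{equation}
Since $\alpha'^2-\alpha^2=\delta k^2$, \eqref{eq:cap} gives $\chi'\le\chi e^{-Dk^2/2}$.

\emph{Step 3: parameters.} First take $k=1/2$ and $n=\lceil1/(2\chi)\rceil$. Then $n\chi\ge1/2$ and $(1-\chi)^{n-1}\ge1-(n-1)\chi\ge1/2$. Hence
\[
(1-\chi')^n-(1-\chi)^n\ge n(1-\chi)^{n-1}(\chi-\chi')\ge\tfrac14(1-e^{-D/8}).
\]
The denominator of \eqref{eq:ratio} is at most $1$, so \eqref{eq:small} follows.

For large $D$, take $Dk^2=\ell+2\log\ell$ and $n=\lceil(\log\ell)/\chi\rceil$. The numerator of \eqref{eq:ratio} is at least $1-e^{-n\chi}\ge1-1/\ell$. The denominator is at most
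\[
k+n\chi'\le k+\frac{1+\log\ell}{\ell\sqrt D}=\sqrt{\frac\ell D}\Big(1+O\Big(\frac{\log\ell}\ell\Big)\Big).\qedhere
\]
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:main}.}
(i) For bounded $D$, use \eqref{eq:up} with $\eta=1/10$ and $k=10^{-3}$. For large $D$, put $\ell=\log D$ and choose
\[
\eta=1/\ell,\qquad Dk^2=\ell-10\log\ell .
\]
These values satisfy the hypotheses of Lemma~\ref{lem:up} once $D$ exceeds an absolute constant. The first term of \eqref{eq:up} is $\sqrt{D/\ell}\,(1+O(\log\ell/\ell))$. Since $\Lambda\le e^4\sqrt D\,\ell^{-5}$, the second is $O(\sqrt D\,\ell^{-2})$. Lemma~\ref{lem:low} gives the matching lower bound.

(ii) For $D$ above a large absolute constant, both bounds follow from (i). Below that constant, the lower bound follows from \eqref{eq:small}, and the upper bound follows from (i) when $D\ge1/2$. If $D\le1/2$, then $\delta\le1/2$ and $\log(q/p)=\log\frac{1+\delta}{1-\delta}\le3\delta$. Also $\gamma_d\le\frac98(d-1)$. The first assertion of Proposition~\ref{prop:mono}, proved independently below, gives $K^{\rm cen}\le(q/p)^{\gamma_d}\le e^{4D}\le 1+CD$. \qed

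\bigskip
\noindent{\bf Proof of Proposition~\ref{prop:mono}.}
Assume first that $\nabla\psi$ is Lipschitz and that $\ip{\nabla\psi(u)}u>0$ for $u\ne0$. Write
\[
\nabla\psi(r\theta)=a\theta+b=f\,(\alpha\theta+\zeta e),
\]
where $b\perp\theta$, $f=|\nabla\psi(r\theta)|$, $\alpha=a/f\in(0,1]$, $\zeta=\sqrt{1-\alpha^2}$, and $e\perp\theta$ is a unit vector. Let $\Pi=I-\theta\theta^\top$. The Hessian $H=\nabla^2\psi(r\theta)$ exists a.e.\ and is positive semidefinite. Write $H_{\theta e}=\ip{H\theta}e$, and so on. Let $\nabla_S$ and $\operatorname{div}_S$ denote the gradient and divergence in $\theta\in\Sp$. Then, a.e.,
\begin{gather*}
\partial_rf=\alpha H_{\theta\theta}+\zeta H_{\theta e},\qquad \nabla_Sf=r\,\Pi H(\alpha\theta+\zeta e),\\
\nabla_Sa=r\,\Pi H\theta+b,\qquad\operatorname{div}_Sb=r\operatorname{tr}(\Pi H)-(d-1)a .
\end{gather*}
It follows that
\[
\ip b{\nabla_S\alpha}=\zeta\ip e{\nabla_Sa-\alpha\nabla_Sf}=r\zeta^3H_{\theta e}-r\alpha\zeta^2H_{ee}+f\zeta^2 .
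\]
We add the divergence of the tangent field $(1-\alpha)b$ to $r\partial_rf$. Since $\operatorname{tr}(\Pi H)\ge H_{ee}$,
\begin{multline*}
r\partial_rf+\operatorname{div}_S\big((1-\alpha)b\big)\\
\ge r\big[\alpha H_{\theta\theta}+\alpha^2\zeta H_{\theta e}+(1-\alpha^3)H_{ee}\big]-(1-\alpha)(1+d\alpha)f .
\end{multline*}
The bracket is nonnegative, because $H_{\theta e}^2\le H_{\theta\theta}H_{ee}$ and $\alpha^4\zeta^2\le4\alpha(1-\alpha^3)$. The maximum of $(1-\alpha)(1+d\alpha)$ is $\gamma_d$. The field $(1-\alpha)b$ is Lipschitz on each sphere, so its divergence integrates to zero. Thus the locally Lipschitz function $\M$ satisfies $r\M'(r)\ge-\gamma_d\M(r)$ a.e., and $r^{\gamma_d}\M(r)$ is nondecreasing.

For a general centered law, $Q(0)=0$, so $\nabla\psi_t(0)=0$ by (F3). The case just treated therefore applies to $\psi_t+t|u|^2/2$. Let $t\to0$ and use (F3) with dominated convergence on each sphere.

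Finally, if an exponent $\gamma$ works for all regular laws, then $(q/p)^\gamma\ge1+\frac18(1-e^{-D/8})$ by \eqref{eq:small}. Letting $q\downarrow p$ gives $2\gamma\ge(d-1)/64$. \qed

\bigskip
\noindent{\bf Proof of Proposition~\ref{prop:cons}.}
The right side of \eqref{eq:up} increases with $D$, and $D<d$. So $\kappa_d<\infty$, and the parameters used above, with $d$ in place of $D$, give $\kappa_d\le(1+o(1))\sqrt{d/\log d}$. Lemma~\ref{lem:low} with $p/q=1/d$ gives the reverse inequality.

(i) Put $\Mb(p)=\sup_{0<r\le p}\M(r)$. This function is nondecreasing, and it is left-continuous because $\M$ is lower semicontinuous. By the definition of $\kappa_d$,
\begin{equation}\label{eq:env}
\M\le\Mb\le\kappa_d\,\M .
\end{equation}
By (F1) there is a spherical $S$ with $\M_S=\Mb$, and it has the required property. Conversely, if $S$ is spherical and $S\succeq^1X\succeq^1S/\kappa$, then $\M_X(p)\le\M_S(p)\le\M_S(q)\le\kappa\M_X(q)$ for $p<q$.

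(ii) Integrating $\M(r)\le\kappa_d\M(r')$ over $r<p<r'$ gives $(1-p)\MM(p)\le\kappa_d\,p\,(\MM(1)-\MM(p))$. Hence
\[
\frac{\MM(p)}{\MM(1)}\le\frac p{p+(1-p)/\kappa_d}\le\frac1{1-1/\kappa_d}\cdot\frac p{p+1/\kappa_d}.
\]
For the lower bound, let $t=\sqrt{\log d}$, $k=t/\sqrt{d-1}$ and $\psi(u)=\max\{|u_1|,k(|u|-p)\}$. Then $\M=1$ on $(0,p]$, so $\MM(p)=p$. For $1<v<1/p$, \eqref{eq:cap} gives
\[
\M(pv)\le k+\chi\big(k(1-1/v)\big)\le k+e^{-t^2(1-1/v)^2/2}.
\]
The exponential is at most $e^{-t^2(v-1)^2/8}$ for $v\le2$, at most $e^{-t^2/8}$ for $2\le v\le t^2$, and at most $e/\sqrt d$ for $v\ge t^2$. Therefore
\[
\MM(1)\le p+k+p\Big(\frac{\sqrt{2\pi}}t+t^2e^{-t^2/8}\Big)+\frac e{\sqrt d}\le(p+k)\big(1+O(1/t)\big),
\]
uniformly in $p$. The smoothing in Step~1 of Lemma~\ref{lem:low} applies to this $\psi$ as well, and transfers the bound to regular laws. \qed

\bigskip
\noindent{\bf Proof of Proposition~\ref{prop:ent}.}
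By (F1) and (F4), $Q^\varepsilon$ is the center-outward quantile function of the law of $Q^\varepsilon(U)$, where $U\sim\mathrm U_d$. If $\mathrm P$ is symmetric, uniqueness of $\pi_\varepsilon$ makes $Q^\varepsilon$ odd, so this law is centered. The upper bounds and the monotonicity formula follow.

For the lower bounds, take $\psi$, $\mathrm P_j$ and $\psi_j$ as in Step~1 of Lemma~\ref{lem:low}, and let $X_j\sim\mathrm P_j$. Fix $j$. The entropic potentials $\psi_j^{\varepsilon'}$, normalized to vanish at $0$, are convex and $2$-Lipschitz. By (F4), as $\varepsilon'\to0$,
\[
\int\ip g{\nabla\psi_j^{\varepsilon'}}\,d\mathrm U_d\to\int\ip g{\nabla\psi_j}\,d\mathrm U_d
\]
for each bounded continuous vector field $g$. With (F2), this shows that $\psi_j$ is their only uniform limit point. So we can choose $\varepsilon_j>0$ such that $\psi_j^{\varepsilon_j}\to\psi$ uniformly. As before, $\M^{\varepsilon_j}_{X_j}(r)\to\M(r)$ for each $r$.

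Only the term $-\ip ux$ of the cost affects the entropic plan. Hence $Q^\varepsilon_{tX}=tQ^{\varepsilon/t}_X$ for $t>0$. The regular vectors $(\varepsilon/\varepsilon_j)X_j$ therefore have ratios $\M^\varepsilon(p)/\M^\varepsilon(q)$ that converge to $\M(p)/\M(q)$. Steps~2 and~3 of Lemma~\ref{lem:low} now apply unchanged, and they give all the lower bounds. \qed

\bigskip
For the moment inequality we need a pointwise estimate. From now on $\nu=(d-1)/2$, and constants may depend on $d$, and later also on $s$ and $t$.

\begin{lemma}\label{lem:pt}
Let $1/2\le r<1$, $h=1-r$, $m=\Mb(1-h/2)$, $\theta\in\Sp$ and $\Pi=I-\theta\theta^\top$. For every law and every $r'\in[r,r+h/8]$,
\[
|Q(r\theta)|\le Ch^{-\nu}m,\qquad|\Pi\,(Q(r'\theta)-Q(r\theta))|\le Ch^{1/2-\nu}m .
\]
Moreover, $|Q(u)|\le C\,\Mb(3/4)$ for $|u|\le1/2$.
\end{lemma}

\begin{proof}
Integrals in this proof are with respect to Lebesgue measure. Consider the shell $A=\{v:\ \big||v|-r\big|\le h/2\}$. On it $|v|\ge1/4$, and $\int_A|Q|\le Chm$. Let
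\[
Z=\{(v,w)\in A^2:\ |v-w|\le\sqrt h\},\qquad\Gamma(v,w)=\ip{Q(v)-Q(w)}{v-w}\ge0 .
\]
The section $Z_v$ has volume at most $Ch^{\nu+1}$. Since $Z$ is symmetric,
\[
\int_Z\Gamma=2\int_A\ip{Q(v)}{J(v)}\,dv,\qquad J(v)=\int_{Z_v}(v-w)\,dw .
\]
The set $Z_v$ is invariant under orthogonal maps that fix $v$, so $J(v)$ is parallel to $v$. On $Z$ we have $2\ip{v-w}v=|v-w|^2+|v|^2-|w|^2=O(h)$. Hence $|J|\le Ch^{\nu+2}$ and $\int_Z\Gamma\le Ch^{\nu+3}m$.

Now let $E=r\theta+E_0$, where
\[
E_0=\{a\theta+b:\ |a|\le h/4,\ b\perp\theta,\ |b|\le\sqrt h/4\}.
\]
Points of $E$ have norm between $r-h/4$ and $r+h/4+h/12$, and $E$ has diameter at most $\sqrt h$. So $E\times E\subset Z$. The volume of $E$ is $|E|=ch^{\nu+1}$. Averaging over $v\in E$, we find a point $v$ with
\begin{equation}\label{eq:v}
|Q(v)|+\frac1{h|E|}\int_E\Gamma(v,w)\,dw\le Ch^{-\nu}m .
\end{equation}
The convex function $B(w)=\psi(w)-\psi(v)-\ip{Q(v)}{w-v}$ satisfies $0\le B\le\Gamma(v,\cdot)$. It has the subgradient $g=Q(r'\theta)-Q(v)$ at $r'\theta$, so $B(w)\ge\ip g{w-r'\theta}_+$. Since $E\supset r'\theta+E_0/2$, rescaling $E_0$ to a fixed cylinder gives
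\[
\frac1{|E|}\int_EB\ge c\big(h\,|\ip g\theta|+\sqrt h\,|\Pi g|\big).
\]
By \eqref{eq:v}, $|g|\le Ch^{-\nu}m$ and $|\Pi g|\le Ch^{1/2-\nu}m$. The point $v$ does not depend on $r'$. Applying these bounds at $r$ and at $r'$ proves the first two claims.

If $|u|\le1/2$ and $Q(u)\ne0$, the ray from $u$ in the direction $Q(u)$ meets the sphere of radius $1/2$ at a point $u'$. Monotonicity gives $|Q(u)|\le|Q(u')|$, and the last claim follows from the first.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:mom}.}
Note that $s^*=(\nu+1)/(\nu+1/s)$ and $1<s^*<s$. Let $Q$, $\M$ and $\Mb$ refer to $Y$.

(i) By \eqref{eq:env}, dominance and Jensen's inequality,
\[
\|\Mb\|_{L^s(0,1)}\le\kappa_d\|\M_X\|_{L^s(0,1)}\le\kappa_d\|X\|_s .
\]
Write $|Q|^t=|Q|^{t-1}|Q|$ and apply Lemma~\ref{lem:pt}. As $\Mb$ is nondecreasing,
\begin{align*}
\E|Y|^t&\le C\,\Mb(3/4)^t+C\int_0^{1/2}h^{-\nu(t-1)}\,\Mb(1-h/2)^t\,dh\\
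&\le C\int_0^1h^{-\nu(t-1)}\,\Mb(1-h)^t\,dh .
\end{align*}
H\"older's inequality bounds this by $C\|\Mb\|_{L^s}^t$ whenever $\nu(t-1)<1-t/s$, that is, whenever $t<s^*$.

It remains to treat $s=\infty$ and $t=1+1/\nu$. By scaling we may assume $\Mb\le1$. Then $|Q(r\theta)|\le C(1-r)^{-\nu}$ for all $r$. Write $Q(r\theta)=a\theta+b$ with $b\perp\theta$.

The radial part $a$ is nondecreasing in $r$, and $a\ge-|Q(0)|\ge-C$. Let $a^*(\theta)=\lim_{r\to1}a_+$. Monotone convergence gives $\int a^*\,d\sigma\le1$. Since $\nu t>1$ and $t-1/\nu=1$,
\[
\int_0^1a_+^t\,dr\le\int_0^\infty\min\{a^*(\theta),Ch^{-\nu}\}^t\,dh\le C\,a^*(\theta).
\]
Hence $\int|a|^t\,d\mathrm U_d\le C$.

For the tangential part, sum the second bound of Lemma~\ref{lem:pt} along the radii $1-h_j$, where $h_j=\frac12(7/8)^j$. Since $h_j^{1/2-\nu}\le h_j^{1/4-\nu}$ and $\nu\ge1/2$, the sum is dominated by a geometric series, and $|b|\le C(1-r)^{1/4-\nu}$. Therefore
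\[
\int|b|^t\,d\mathrm U_d\le C\int_0^1(1-r)^{-1+1/(4\nu)}\,\M(r)\,dr\le C .
\]
This proves (i).

(ii) Put $\omega=1/s^*$ if $s<\infty$, and $\omega=2$ if $s=\infty$. Choose a small $z_0>0$ and an odd, smooth, nondecreasing function $g$ on $(-1,1)$ with
\[
g(1-z)=z^{-\nu-1/s}\,\log^{-\omega}(1/z)\qquad(0<z\le z_0).
\]
The map $Q(u)=u+g(u_1)e_1$ is the gradient of a smooth, even, strongly convex function. So $Y=Q(U)$, with $U\sim\mathrm U_d$, is symmetric and absolutely continuous, and $Q$ is its quantile function.

Near $z=0$, the density of $1-U_1$ is comparable to $z^\nu$. Thus $\E|Y|^t=\infty$ whenever
\[
\int_0^{z_0}z^{\nu-t(\nu+1/s)}\log^{-\omega t}(1/z)\,dz=\infty .
\]
This is the case for $t>s^*$, and also for $t=s^*$ when $s<\infty$.

Under $\sigma$, the density of $z=1-|\ip\theta{e_1}|$ near $0$ is comparable to $z^{\nu-1}$. Since $(1-h)(1-z)\le1-\max\{h,z\}$, for $h<z_0$ we have
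\[
\M(1-h)\le C+Ch^{-1/s}\log^{-\omega}(1/h)+C\int_h^{z_0}z^{-1-1/s}\log^{-\omega}(1/z)\,dz .
\]
For $s=\infty$ this is bounded. For $s<\infty$ it is at most $Ch^{-1/s}\log^{-\omega}(1/h)$, which lies in $L^s(0,z_0)$ because $\omega s>1$. In both cases $\Mb\in L^s(0,1)$ by \eqref{eq:env}.

Let $X$ be spherical with $\M_X(p)=\Mb(p)+p$. Then $X\succeq^1Y$ and $\|X\|_s<\infty$. The distribution function of $|X|$ is Lipschitz, so $X$ is absolutely continuous. \qed

\end{document}
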